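# ON THE RANDOM DOMAINS FOR WHICH SUBDIFFERENTIATION COMMUTES WITH EVERY CONDITIONAL EXPECTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar and Wets proved, under continuity and finiteness hypotheses, that $\partial$ commutes with $E^{\mathcal G}$ on convex integrands whose closed domain $D$ is $\mathcal G$-measurable. They asserted that on a nonatomic space this measurability is indispensable. We construct a planar $D$ that generates a nonatomic σ-field and for which, under their other hypotheses, the operators commute for every sub-σ-field. For strictly feasible domains in $\mathbb R^n$, on a standard space that allows an independent randomization, we give a necessary and sufficient condition for commutation given every σ-field containing $\mathcal G$.

---

Our subject is the measurability hypothesis in the interchange theorem of Rockafellar and Wets [13]. The aim is to find how much unobserved randomness the domain of a convex integrand can carry before the interchange breaks down.

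Let $(\Omega,\mathcal A,P)$ be a standard Borel probability space and $\mathcal G$ the σ-field generated by a real random variable $\eta$. Up to null sets, every sub-σ-field has this form. The letter $\mathcal H$ always denotes a σ-field with $\mathcal G\subset\mathcal H\subset\mathcal A$, and $E^{\mathcal H}$ is computed from a regular conditional probability $P^{\mathcal H}$.

Let $D$ be a measurable multifunction with closed convex values in $\mathbb R^n$. We also view it as a random element of the Polish space $\mathcal C$ of nonempty closed convex sets. For the measurability and selection facts used below, see [14, Chapter 14]. Strict feasibility is assumed throughout:

(1) there are $\rho>0$ and a bounded Borel function $a$ such that each $D(\omega)$ contains the ball of radius $\rho$ about $x^0(\omega)=a(\eta(\omega))$.

For a normal convex integrand $f$, put $I_f(x)=Ef(\cdot,x(\cdot))$ on $L_n^\infty(\mathcal A)$. We call $f$ *admissible for* $\mathcal H$ if $\operatorname{cl}\operatorname{dom}f(\omega,\cdot)=D(\omega)$ a.s. and the other two hypotheses of [13] hold:

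(2) $I_f$ is finite and norm continuous at some point of $L_n^\infty(\mathcal H)$, and $I_f(x)<+\infty$ whenever $x\in L_n^\infty(\mathcal H)$ and $x(\omega)\in\operatorname{dom}f(\omega,\cdot)$ a.s.

For $\mathcal H=\mathcal G$, the continuity in (2) forces (1) outside a null set. Conversely, (1) makes the indicator $\psi_D$ admissible for every $\mathcal H$.

The functional $I_{E^{\mathcal H}f}$ is the restriction of $I_f$ to $L_n^\infty(\mathcal H)$. Subgradients of these two functionals are taken in $L_n^1(\mathcal H)$ and $L_n^1(\mathcal A)$ respectively, and they are the integrable selections of the pointwise subdifferentials. Under the continuity in (2), Castaing and Valadier [5, Theorem VIII.37] show that for $x\in L_n^\infty(\mathcal H)$

$$(3)\qquad \partial I_{E^{\mathcal H}f}(x)=E^{\mathcal H}\partial I_f(x)+\operatorname{rc}\,[\partial I_{E^{\mathcal H}f}(x)],$$

where rc is the recession cone. The question is when the last term can be omitted:

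$$(4)\qquad \partial I_{E^{\mathcal H}f}(x)=E^{\mathcal H}\partial I_f(x)\quad\text{for all }x\in L_n^\infty(\mathcal H).$$

At interior points of the domain the identity goes back to Bismut [3]. Rockafellar and Wets [13] obtain (4) when $D$ is $\mathcal H$-measurable. Abstract sufficient conditions were later given by Truffert [15] and by Pennanen and Perkkiö [10]. The explicit criterion in [10, Corollary 11] relaxes the continuity, but requires $\operatorname{dom}I_f$ to be stable under conditional expectation. For unconditional integrals, Correa, Hantoute and Pérez-Aros [6] give general formulas that keep a normal cone term.

The closing remark of the working paper [13] asserts that the rc term cannot be omitted when $P$ is nonatomic and $D$ is not measurable for the conditioning σ-field. Read literally, this already fails for a $D$ with two values. One might still expect it to be right in substance for a diffusely distributed $D$. Corollary 1 shows that it can then fail for all σ-fields at once.

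A $\mathcal G$-measurable $D$ is $\mathcal H$-measurable for every $\mathcal H$, so the theorem of [13] really yields (4) for all $\mathcal H\supset\mathcal G$. We shall determine exactly which domains have this property.

Write $N_C(x)$ and $T_C(x)$ for the normal and tangent cones. Let $\mathcal D$ be a family of closed convex sets containing a common ball. Call it *finitary* if, for every sequence $(C_k)$ in $\mathcal D$ and every $x\in C=\bigcap_kC_k$,

$$(5)\qquad N_C(x)=\bigcup_{m}\,[N_{C_1}(x)+\dots+N_{C_m}(x)].$$

This is the strong conical hull intersection property, cf. [9], required of every countable subfamily. The sum in brackets equals $N_{C_1\cap\dots\cap C_m}(x)$ [11, Corollary 23.8.1], so finite families are finitary.

Say that $\mathcal D$ satisfies the *chain condition* if there are no closed segment $L$ and sets $C_k\in\mathcal D$ with
$$L\cap\operatorname{int}C_1\supsetneq L\cap\operatorname{int}C_2\supsetneq\cdots .$$
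The *tangent families* of $\mathcal D$ are obtained by repeating the operation $\mathcal D\mapsto\mathcal D[x]=\{T_C(x)\mid x\in C\in\mathcal D\}$, at arbitrary points.

For necessity, $\Omega$ must be able to carry noisy observations of $D$:

(6) there is a uniformly distributed random variable independent of $(\eta,D)$.

This can always be arranged by passing to $\Omega\times[0,1]$.

**THEOREM.** *Assume (1) and (6). The following are equivalent.*

*(a) The identity (4) holds for every $\mathcal H\supset\mathcal G$ and every $f$ admissible for $\mathcal H$.*

*(b) The identity (4) holds for every $\mathcal H\supset\mathcal G$ when $f=\psi_D$.*

*(c) There is a set $\Omega_0$ of probability one such that each of the families*
$$\mathcal D_e=\{D(\omega)\mid\omega\in\Omega_0,\ \eta(\omega)=e\},\qquad e\in\mathbb R,$$
*is finitary.*

*(d) There is a set $\Omega_0$ of probability one such that each $\mathcal D_e$ and all its tangent families satisfy the chain condition. For $n\le2$ the tangent families may be omitted.*

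*Assumption (6) is used only to derive (c) from (b).*

The hypothesis of [13] is the case in which each $\mathcal D_e$ has at most one member.

The main difficulty is the implication from (b) to (c). A sequence violating (5) typically consists of values of $D$ that have probability zero. A continuum of such sequences must therefore be assembled into a σ-field on which the failure has positive probability. The following lemma does this.

**LEMMA.** *Let $X$ and $S$ be Polish spaces, $\mu$ a Borel probability on $S$, and $B\subset X\times S^{\mathbb N}$ an analytic set. Suppose that $B$ meets $X\times S_0^{\mathbb N}$ for every Borel set $S_0$ with $\mu(S_0)=1$. Then some probability $\lambda$, carried by a compact subset of $B$, has $S$-marginals satisfying $\lambda_k\le K_k\mu$ for finite constants $K_1,K_2,\dots$*

For finitely many factors this comes from Kellerer's duality theorem [8]; see [2, Proposition 2.1]. With countably many prescribed marginals, that duality can fail for Borel functions [1]. We adapt Choquet's capacitability argument, choosing the constants along with the compact set.

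*Proof of the Lemma.* Write $B=\pi(\mathcal N)$, where $\mathcal N=\mathbb N^{\mathbb N}$ and $\pi$ is continuous, and let $\pi_j$ be the $j$-th $S$-coordinate of $\pi$. Say that Borel functions $\varphi_1,\dots,\varphi_k:S\to[0,1]$ *cover* $Z\subset\mathcal N$ if there is a Borel set $S_0$ of full measure such that
$$\sum_{j\le k}\varphi_j(\pi_jz)\ge1\quad\text{for all }z\in Z\text{ with }\pi(z)\in X\times S_0^{\mathbb N}.$$
This property is unaffected by changing the $\varphi_j$ on null sets. The covers of $Z$ of length $k$ thus form a nonempty bounded convex subset of $L^2(\mu)^k$. It is norm closed: take an a.e. convergent subsequence and intersect countably many sets of full measure. Hence it is weakly compact. Also, a tuple that covers each of countably many sets covers their union.

For positive weights $M=(M_1,\dots,M_k)$, let $\gamma(Z;M)$ be the minimum of $\sum_jM_j\int\varphi_j\,d\mu$ over these covers. It has three properties.

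(i) $\gamma(\mathcal N;1)>0$, since by hypothesis the zero function does not cover $\mathcal N$.

(ii) If $Z^i\uparrow Z$ and $\gamma(Z^i;M)\le\delta$ for all $i$, then $\gamma(Z;M)\le\delta$. Indeed, the covers of $Z^i$ of cost at most $\delta$ form a decreasing sequence of nonempty weakly compact sets.

(iii) If $\gamma(Z;M,t)\le\delta$ for every additional weight $t>0$, then $\gamma(Z;M)\le\delta$. The same compactness gives a single cover of cost at most $\delta$ for all $t$, and its last function must vanish a.e.

Fix $0<\delta<\gamma(\mathcal N;1)$ and $M_1=1$. Applying (ii) and (iii) in turn, choose $b_1,M_2,b_2,M_3,\dots$ so that the sets $Z_k=\{z\mid z_i\le b_i\text{ for }i\le k\}$ satisfy
$$\gamma(Z_k;M_1,\dots,M_k)>\delta\quad\text{for all }k.$$
The set $Z_\infty=\bigcap Z_k$ is compact. By a diagonal argument, each of its open neighborhoods contains $Z_l$ for all large $l$.

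Let $(\varphi_j)$ be any finite sequence of bounded continuous nonnegative functions on $S$. If $0<\alpha<\min_{Z_\infty}\sum_j\varphi_j\circ\pi_j$, then the functions $\min(\varphi_j/\alpha,1)$, padded with zeros, cover $Z_l$ for large $l$. Therefore
$$\delta\min_{Z_\infty}\sum_j\varphi_j\circ\pi_j\le\sum_jM_j\int\varphi_j\,d\mu .$$
The probabilities on $Z_\infty$ form a compact convex set, so the minimax theorem provides one of them, $\nu$, with
$$\delta\sum_j\int\varphi_j\circ\pi_j\,d\nu\le\sum_jM_j\int\varphi_j\,d\mu$$
for all such sequences. Take for $\lambda$ the image of $\nu$ under $\pi$, and put $K_j=M_j/\delta$. □

*Proof of the Theorem.* Clearly (a) implies (b). We shall twice use the following test, valid when $x\in C$ and the closed convex set $C$ has interior:

(7) $u\in N_C(x)$ if and only if $u\cdot(z-x)\le0$ for every $z\in C\cap\mathbb Q^n$.

*(b) implies (c).* Suppose (c) fails. Let $\mu$ be the law of $s=(\eta,D)$ on $S=\mathbb R\times\mathcal C$. Let $B$ consist of all points
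$$b=(x,u,(e,C_1),(e,C_2),\dots)\in\mathbb R^{2n}\times S^{\mathbb N}$$
such that each $C_k$ contains $x$ and the ball of radius $\rho$ about $a(e)$, and $u$ is normal at $x$ to $\bigcap_kC_k$ but to none of the sets $C_1\cap\dots\cap C_m$. By (7), $B$ is Borel.

If $\mu(S_0)=1$, then (c) fails for $\Omega_0=s^{-1}(S_0)$, so $B$ meets $\mathbb R^{2n}\times S_0^{\mathbb N}$. Take $\lambda$ and $K_k$ from the Lemma, and choose $p_k>0$ with $\sum p_kK_k\le1$. Then $\mu-\sum p_k\lambda_k$ is a nonnegative measure.

Adjoin a point $*$ to $B$, and write $s_k(b)=(e,C_k)$. The measure
$$\sum_kp_k\int\delta_{(b,\,s_k(b))}\,\lambda(db)+\delta_*\otimes\Big(\mu-\sum_kp_k\lambda_k\Big)$$
on $(B\cup\{*\})\times S$ has second marginal $\mu$. By (6) and the transfer theorem [7, Theorem 6.10], it is the law of $(\theta,s)$ for some random element $\theta$ on $\Omega$.

Put $\mathcal H=\sigma(\eta,\theta)$ and $A=\{\theta\ne*\}$, so that $P(A)>0$. On $A$, the variable $\eta$ is a.s. a function of $\theta$. The conditional law of $D$ given $\mathcal H$ is there
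$$\sum_kq_k\delta_{C_k(\theta)},\qquad q_k=p_k\Big/\sum_jp_j .$$

Let $(x,u)$ be the first two coordinates of $\theta$ on $A$, and $(x^0,0)$ elsewhere. These functions are $\mathcal H$-measurable. They are essentially bounded because $\lambda$ has compact support, and $x\in D$ a.s. Any $y\in L_n^\infty(\mathcal H)$ with $y\in D$ a.s. lies in every $C_k(\theta)$ a.s. on $A$, so $u\cdot(y-x)\le0$ a.s. Thus $u\in\partial I_{E^{\mathcal H}\psi_D}(x)$.

By (b), $u=E^{\mathcal H}v$ for an integrable selection $v$ of $N_D(x)$. Conditioning $v$ on $(\eta,\theta,D)$ preserves both properties, so we may suppose that $v=V(\theta,D)$ on $A$. Then a.s. on $A$
$$u=\sum_kq_kV(\theta,C_k(\theta)),$$
a convergent series whose $k$-th term is in $N_{C_k(\theta)}(x)$.

In $\mathbb R^n$, the sum of a convergent series belongs to the convex cone generated by its terms. To see this, take a partial sum whose terms span the linear hull of that cone. This partial sum is in the relative interior of the cone, and the remainder is in its closure. Hence $u$ is a finite sum of normals to the $C_k(\theta)$, contrary to the definition of $B$.

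*(c) implies (a).* The inclusion $\supset$ in (4) is immediate, so assume the left side is nonempty. Let $w$ belong to its recession cone. Then

$$(8)\qquad E[w\cdot(y-x)]\le0\quad\text{for all }y\in L_n^\infty(\mathcal H)\text{ with }I_f(y)<+\infty .$$

Adding a normal to $D(\omega)$ to a subgradient of $f(\omega,\cdot)$ at the same point gives another subgradient. By (3), it therefore suffices to find an integrable selection $v$ of $N_D(x)$ with $E^{\mathcal H}v=w$.

For $z\in\mathbb Q^n$, let $A_z$ be the event $\{P^{\mathcal H}(z\in D)=1\}$. Take $A\in\mathcal H$ with $A\subset A_z$, and $0<t<1$. Put $y=(1-t)z+tx^0$ on $A$ and $y=x$ elsewhere. On $A$ we have a.s. $y\in\operatorname{int}D\subset\operatorname{dom}f$, so $I_f(y)<+\infty$ by (2). Apply (8) and let $t\downarrow0$. Since $A$ is arbitrary,

$$(9)\qquad w\cdot(z-x)\le0\quad\text{a.s. on }A_z .$$

Now draw $\omega$ from $(\Omega,\mathcal H,P)$, and then $\zeta_1,\zeta_2,\dots$ independently from $P^{\mathcal H}(\cdot\mid\omega)$. On $\mathcal H\otimes\mathcal A$, each pair $(\omega,\zeta_k)$ has the law of $(\omega,\omega)$ under $P$. Almost surely, the sets $C_k=D(\zeta_k)$ belong to $\mathcal D_{\eta(\omega)}$ and contain $x(\omega)$.

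If $\omega\notin A_z$, then a.s. some $C_k$ omits $z$. So (7) and (9) show that $w(\omega)$ is a.s. normal to $\bigcap C_k$ at $x(\omega)$. By (5), it lies in $\sum_{k\le m}N_{C_k}(x(\omega))$ for a least random index $m$. A measurable selection gives
$$w=\sum_kw_k,\qquad w_k\in N_{C_k}(x(\omega)),\qquad w_k=0\text{ for }k>m.$$
Each $C_k$ contains the ball of radius $\rho$ about $x^0(\omega)$, whence $\rho|w_k|\le w_k\cdot(x-x^0)$. Summing,

$$(10)\qquad \rho\sum_k|w_k|\le w\cdot(x-x^0),$$

and the right side is integrable.

Let $V_k(\omega,\zeta_k)$ be the conditional expectation of $w_k$ given $(\omega,\zeta_k)$. It lies a.s. in the closed convex cone $N_{D(\zeta_k)}(x(\omega))$. By (10), the series $v(\omega)=\sum_kV_k(\omega,\omega)$ converges absolutely a.s. and in $L^1$. Its sum is a selection of $N_D(x)$, and $E^{\mathcal H}v=\sum_kE[w_k\mid\omega]=w$.

*(c) is equivalent to (d).* Fix a family $\mathcal D$ with a common ball centered at $x^0$. Recall that, for $x\in C$ with $\operatorname{int}C\ne\emptyset$, the following are equivalent: $h\in\operatorname{int}T_C(x)$; $x+th\in\operatorname{int}C$ for small $t>0$; $u\cdot h<0$ for all nonzero $u\in N_C(x)$.

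We first show that the chain condition amounts to

$$(11)\qquad \operatorname{int}T_C(x)=\bigcap_k\operatorname{int}T_{C_k}(x)$$

for all sequences in $\mathcal D$ and all $x\in C=\bigcap C_k$.

Assume the chain condition, and let $h\ne0$ belong to the right side. The numbers $t_k=\sup\{t\le1\mid x+th\in\operatorname{int}C_k\}$ are positive. They are bounded away from zero, since otherwise a subsequence would give strictly decreasing traces on $[x,x+h]$. Thus $x+th\in\bigcap\operatorname{int}C_k$ for some $t>0$. Applying this at any $y\in\bigcap\operatorname{int}C_k$ other than $x^0$, in the direction $y-x^0$, shows that $\bigcap\operatorname{int}C_k=\operatorname{int}C$. This gives (11), including the case $h=0$.

Conversely, suppose the traces on a segment decrease strictly. One of their two endpoints takes infinitely many values. Let $x$ be its limit, and let $h$ point from $x$ toward those values. Then $x\in C$, and $h$ belongs to the right side of (11) but not to the left.

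Now let $\mathcal D$ be finitary. The description of $\operatorname{int}T_C(x)$ by normals gives (11). Moreover $\mathcal D[x]$ is finitary. Indeed, (5) gives $T_C(x)=\bigcap T_{C_k}(x)$, and the normal cone to this set at $h$ is $N_C(x)\cap h^\perp$. If a finite sum of vectors $u_k\in N_{C_k}(x)$ is orthogonal to $h$, so is each term, because $u_k\cdot h\le0$. Thus (c) implies (d).

Finally, assume (11) for $\mathcal D$ and its tangent families. The closed cone $N=N_C(x)$ is pointed, so it is generated by its extreme rays. It suffices to show that each extreme ray $R$ lies in some $N_{C_k}(x)$. We use induction on $\dim N$, in the manner of facial reduction [4].

If $\dim N=1$, then (11) at $h=0$ shows that some $N_{C_k}(x)$ is nonzero, and it must equal $R$. If $\dim N\ge2$, then $R$ lies in a proper exposed face $N\cap h^\perp$, with $h\in T_C(x)$. By (11), $T_C(x)=\bigcap T_{C_k}(x)$, and this face is its normal cone at $h$. The induction hypothesis, applied to $\mathcal D[x]$, gives $R\subset N_{C_k}(x)\cap h^\perp$ for some $k$.

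When $\dim N=2$, this last step needs only that $h\notin\operatorname{int}T_{C_k}(x)$ for some $k$, which follows from (11) for $\mathcal D$ itself. This proves the assertion about $n\le2$. □

**COROLLARY 1.** *Let $\Omega$ be the set of nondyadic points $\xi$ of $(0,1)$, with its Borel σ-field $\mathcal A$ and Lebesgue measure, and let $0<\varepsilon\le\frac12$. There are convex functions $g_\xi$ on $\mathbb R$ with*
$$(12)\qquad |t-\xi|\le g_\xi(t)\le(1+\varepsilon)|t-\xi|$$
*such that $D(\xi)=\operatorname{epi}g_\xi\subset\mathbb R^2$ generates $\mathcal A$, and yet (4) holds for every σ-field $\mathcal H\subset\mathcal A$ and every $f$ admissible for $\mathcal H$.*

PROOF. Let $\Delta_j(\xi)$ be the closed dyadic interval of length $2^{-j}$ containing $\xi$. Put
$$g_{\xi,k}(t)=\max_{1\le j\le k}\,(1+\varepsilon/j)\operatorname{dist}(t,\Delta_j(\xi)),\qquad g_\xi=\sup_kg_{\xi,k}.$$
These functions are convex and 2-Lipschitz, and (12) is clear. The unique lowest point of $D(\xi)$ is $(\xi,0)$, so $D$ generates $\mathcal A$. Condition (1) holds with $\mathcal G$ trivial, $x^0=(0,5)$ and $\rho=1$. It remains to verify (c).

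Given $\delta>0$, choose $i$ with $\varepsilon\delta/(2i)\ge2^{1-i}$. If $d=|t-\xi|\ge\delta$, the term with $j=i$ is at least
$$(1+\varepsilon/i)\,d-2^{1-i}\ge\big(1+\varepsilon/(2i)\big)\,d .$$
It therefore dominates every term with $j\ge2i$, and

$$(13)\qquad g_\xi(t)=g_{\xi,2i}(t)\quad\text{whenever }|t-\xi|\ge\delta .$$

As $\xi$ varies, there are only finitely many functions $g_{\xi,2i}$.

Take any sequence $(\xi_k)$, put $g=\sup_kg_{\xi_k}$, and let $x=(t,y)\in\operatorname{epi}g$. If $g(t)=0$, then all $\xi_k$ equal $t$ and (5) is trivial.

Otherwise let $M=g(t)>0$, and let $U$ be the open interval of radius $M/10$ about $t$. On $U$ we have $g>4M/5$. The functions $g_{\xi_k}$ with $|\xi_k-t|\le M/5$ are at most $3M/5$ on $U$, so they play no part there. By (13) with $\delta=M/10$, the remaining functions have only finitely many distinct restrictions to $U$. Near $x$, the set $\bigcap D(\xi_k)$ therefore coincides with a finite subintersection, and (5) follows. □

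For the unperturbed cones $\operatorname{epi}|\cdot-\xi|$, the identity (4) already fails for the indicator and the trivial σ-field. The point $(\frac12,\frac12)$ is interior to each cone and lies on the boundary of their essential intersection. Note also that the example lies outside the stability hypothesis of [10, Corollary 11], since the mean of the selection $(\xi,0)$ belongs to no $D(\xi)$.

No such example exists on the line, or with semialgebraic sets, once (6) is assumed. The next result is the form in which the remark of [13] survives.

**COROLLARY 2.** *Assume (1), (6) and (b). Suppose that $D(\omega)$ is a.s. semialgebraic, as it is when it is polyhedral or when $n=1$. Then, outside a null set, $D$ takes only countably many values on each level set of $\eta$. In particular, its conditional law given $\mathcal G$ is a.s. purely atomic.*

PROOF. We show that a finitary family $\mathcal D$, with a common ball about $x^0$, has only countably many semialgebraic members.

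On a ray from $x^0$, the boundary points of members of $\mathcal D$ are well ordered by distance. Otherwise boundary points of sets $C_k$ would decrease strictly to a point interior to each $C_k$ and on the boundary of $\bigcap C_k$, contradicting (5). So the set $\Lambda$ of all such boundary points, on all rays of rational direction, is countable. By continuity of the gauge, $\Lambda\cap\operatorname{bd}C$ is dense in $\operatorname{bd}C$ for each $C\in\mathcal D$.

If $C$ is semialgebraic, then for some $d$ the space of polynomials of degree at most $d$ vanishing on $\operatorname{bd}C$ is nonzero. By density and finite dimensionality, this space is determined by vanishing on a finite subset of $\Lambda$. Its common zero set $Y$ thus has only countably many possibilities.

The dense open set $\mathbb R^n\setminus Y$ has finitely many components. Each is contained in $C$ or disjoint from it, and $C$ is the closure of the union of those it contains. So each $Y$ arises from only finitely many $C$. □

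Smoothness cannot replace semialgebraicity. Take nonzero $C^\infty$ functions $\phi_k$ with disjoint compact supports in $(0,1)$ that shrink to $0$. Scale them so that $\sum\phi_k$ converges absolutely in every $C^m$ norm and $\sum\|\phi_k''\|_\infty\le1$. The epigraphs of
$$t^2+\sum_k\beta_k\phi_k(t),\qquad\beta\in\{0,1\}^{\mathbb N},$$
form a finitary family. Near any $t\ne0$ only finitely many functions occur. At $0$, each of them and each supremum of them has value and derivative zero. Independent fair choices of the $\beta_k$ give a nonatomic law.

## APPLICATION

Given $\mathcal H\supset\mathcal G$ and $u\in L_n^\infty(\mathcal H)$, consider the problem

(14) maximize $E[u\cdot x]$ over all $x\in L_n^\infty(\mathcal H)$ with $x(\omega)\in D(\omega)$ a.s.

In a two-stage model, $D(\omega)$ is the set of first-stage decisions that admit a recourse, and its $\mathcal G$-measurability expresses relatively complete recourse. A *price of information* [12, 10] at a solution $x$ is a function $v-u$, where $v$ is an integrable selection of $N_D(x)$ and $E^{\mathcal H}v=u$. Charging this price makes $x(\omega)$ optimal in almost every scenario separately.

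Under (1) and (6), the weakest hypothesis that guarantees prices depends on the integrability demanded of them.

*Every solution of every problem (14) has an integrable price if and only if (c) holds. For $1<p\le\infty$, every solution of every problem (14) has a price in $L^p$ if and only if $D$ is a.s. equal to a $\mathcal G$-measurable multifunction.*

The first statement follows from the Theorem, because the $u$ constructed in its proof is bounded. For the second, if $D$ is $\mathcal G$-measurable then $u\in N_D(x)$ a.s., and zero is a price.

Suppose then that $D$ is not a.s. equal to a $\mathcal G$-measurable multifunction. Given $\eta$, draw $D'$ and $D''$ independently from the conditional law of $D$. Let $\tau=\exp(-1/W)$, with $W$ uniform on $(0,1)$ and independent of $(\eta,D',D'')$. Select $D'$ with probability $\tau$, and $D''$ otherwise. The selected set has the same joint law with $\eta$ as $D$ has. By (6), we can therefore realize $(D',D'',\tau)$ on $\Omega$ so that the selected set is $D$. Put $\mathcal H=\sigma(\eta,D',D'',\tau)$.

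Since $P(D'\ne D'')>0$, symmetry gives a $z\in\mathbb Q^n$ for which the event $A=\{z\in(\operatorname{int}D'')\setminus D'\}$ has positive probability. On $A$, let $x$ be the point where $[x^0,z]$ meets $\operatorname{bd}D'$, and let $u$ be an $\mathcal H$-measurable unit normal to $D'$ at $x$. Elsewhere put $(x,u)=(x^0,0)$. Every feasible decision lies in $D'$ a.s., because $\tau>0$. Also $x\in D'\cap D''$, so $x$ solves (14).

On $A$, the point $x$ is interior to $D''$. Any $v$ giving a price therefore vanishes on $A\cap\{D=D''\}$. For $1<p<\infty$, Hölder's inequality gives $1=|u|^p\le\tau^{p-1}E^{\mathcal H}|v|^p$ on $A$. Consequently
$$E|v|^p\ge P(A)\,E\tau^{1-p}=+\infty .$$
This one problem has no price in any $L^p$ with $p>1$.

REMARK. In [13] the interchange is also written as an equality of multifunctions, with a closure in the definition of their conditional expectation. The identity (4) implies that equality at every $x$ where its two sides are nonempty, because a closed-valued measurable multifunction with an integrable selection is determined by those selections.

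One may also weaken (4) by taking the $L^1$-closure of its right side. Then (a), (b) and (c) remain equivalent, provided the right side of (5) is closed as well. In the proof of necessity, require $u$ to lie outside that closure. In the proof of sufficiency, choose the $w_k$ with $|w-\sum w_k|\le\delta$ for an arbitrary $\delta>0$, which adds $\delta|x-x^0|$ to the bound (10). Corollary 2 holds for this version with the same proof.

Finally, (b) cannot be tested on finite or countable partitions alone, even in the plane. In Corollary 1, adjoin a variable $\kappa$ independent of $\xi$, with $P(\kappa=k)=2^{-k}$ for $k\ge1$, and take
$$D=\operatorname{epi}\max\{g_{\xi,\kappa},\ \tfrac12g_\xi\}.$$

Suppose the conditional law of $\xi$ given $\mathcal H$ is a.s. not a point mass, as is the case for every countable partition. The proof of sufficiency uses (5) only along almost every conditionally independent sample. In such a sample the $\xi_k$ are not all equal, so the supremum of the sampled functions is positive everywhere. By (13), the argument of Corollary 1 for $M>0$ applies to these functions too. Thus (4) holds for every admissible $f$.

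For $\mathcal H=\sigma(\xi)$, on the other hand, every $\mathcal H$-measurable selection of $D$ lies in $\operatorname{epi}g_\xi$ a.s. By (12), $(1,-1)$ is then a subgradient of $I_{E^{\mathcal H}\psi_D}$ at $x=(\xi,0)$. Near $x$, however, $D$ coincides with $\operatorname{epi}\frac12g_\xi$, so every normal $(\alpha,\beta)$ to $D$ at $x$ satisfies $\alpha\le-\frac34\beta$. This inequality survives conditional expectation and closure, and $(1,-1)$ violates it. The interchange therefore holds for every σ-field that leaves $\xi$ a.s. uncertain, and fails for $\sigma(\xi)$.
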